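# Noiseless Bayesian Convolutional Networks do not become Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the equivalence between Bayesian convolutional networks (CNNs) and Gaussian processes (GPs) fails for noiseless regression onto class labels, the setting in which the ConvNet GP was evaluated. For that ReLU architecture, any set of distinct training images and every sufficiently large number of channels $C$, the noiseless posterior maps each class to a single feature vector. We locate the failure: with $N$ images, $Q$ classes, $J$ outputs and noise level $s\to0$, the GP limit requires $C$ to be at least of order $J(N-Q)\log(1/s)$, and this order suffices. Without noise, three training images can let the CNN classify exponentially many test images perfectly while the GP is at chance. Further, predicting from the noiseless posterior is NP-hard, even as $C\to\infty$.

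## 1 Introduction

Bayesian inference gives CNNs a principled measure of uncertainty, but their posteriors are difficult to compute. GPs have tractable posteriors, and wide networks with independent Gaussian weights have GP priors (Neal, 1996; Lee et al., 2018; Matthews et al., 2018). Garriga-Alonso, Rasmussen and Aitchison (2019) and Novak et al. (2019) extended this correspondence to CNNs with many channels.

To use the correspondence for inference, one needs the posterior to converge too. Hron et al. (2020) proved that it does for any fixed, bounded, continuous likelihood, and Bassetti et al. (2026) showed that a fixed Gaussian likelihood does not even change the large deviations of a CNN's kernel. The experiments of Garriga-Alonso et al. (2019) lie outside these results: they regress onto one-hot labels with *no observation noise*. How small can the noise be before the GP stops describing the network?

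Here, we show that it cannot be zero. Class labels contain exact ties, and a ReLU network produces exact ties with positive probability, because its units can be switched off. This probability is exponentially small in $C$, but the likelihood rewards ties without bound as the noise vanishes. For the seven-layer ConvNet of Garriga-Alonso et al. (2019), the noiseless posterior is therefore carried by networks with no within-class variation at all (Sec. 2).

Furthermore, we determine how much noise is needed. The GP limit holds when the tied targets carry few bits per channel, and fails when they carry many. The constant in the failure bound depends only on the architecture when pixels are non-negative, and there are examples in which the two bounds are arbitrarily close (Sec. 3).

Finally, we show that the failure changes predictions as much as it could, and that no efficiently computable kernel can repair it unless P = NP (Sec. 4).

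## 2 Collapse in a CNN posterior

### 2.1 A 2D convolutional network posterior

An image $X$ has $C_0$ colour channels on a rectangular grid $\Omega$. Distances on the grid are in the maximum norm. The network has $L$ hidden layers of $C$ channels, filters of side $2\rho+1$, stride one and zero padding. With $h^{(0)}=X$ and $\phi(x)=\max(x,0)$, its activations and activities are

$$
a^{(\ell)}_{i\mu}=b^{(\ell)}_i+\sum_j\sum_{|d|\le\rho}U^{(\ell)}_{ijd}\,h^{(\ell-1)}_{j,\mu+d},\qquad h^{(\ell)}=\phi(a^{(\ell)}),
$$

where activities outside $\Omega$ are zero. A dense affine layer maps $h^{(L)}(X)$ to the output $f(X)\in\mathbb R^J$.

All parameters are independent centred Gaussians. Biases have variance $\sigma_b^2>0$, and weights have variance $\sigma_w^2>0$ divided by the number of input channels. We write $\theta$ for the hidden-layer parameters and $P$ for their prior. Given $\theta$, the outputs are independent GPs with covariance

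$$
\Sigma(X,X')=\sigma_b^2+\frac{\sigma_w^2}{C}\big\langle h^{(L)}(X),h^{(L)}(X')\big\rangle .
$$

As $C\to\infty$, this converges in prior probability to the ConvNet kernel.

The training images $X_1,\dots,X_N$ fall into $Q$ non-empty classes, with $2\le Q<N$. Each class has a target in $\mathbb R^J$, and the $Q$ targets are affinely independent. This covers one-hot targets with entries $\pm1$, and binary labels with $J=1$. Let $Y$ be the $N\times J$ target matrix. Let $\Sigma$ and $K_{xx}$ be the finite and limiting kernel matrices on the training images.

With Gaussian observation noise of standard deviation $s\in(0,1]$, integrating out the output layer gives the likelihood

$$
\mathcal L_s(\theta)=(2\pi)^{-NJ/2}\det(M)^{-J/2}\exp\!\big(-\tfrac12\operatorname{tr}Y^\top M^{-1}Y\big),\qquad M=\Sigma+s^2I .
$$

We write $Z_{C,s}=\mathbb E_P\mathcal L_s$ for the evidence and $\Pi_{C,s}$ for the posterior over all parameters. The *noiseless posterior* is $\Pi_{C,0}=\lim_{s\to0}\Pi_{C,s}$. The same limit defines noiseless GP regression.

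Let $V\subset\mathbb R^N$ be the space of vectors that are constant on each class. It is spanned by $\mathbf 1$ and the columns of $Y$. Let $\Sigma_V$ and $\Sigma_\perp$ be the compressions of $\Sigma$ to $V$ and $V^\perp$. The matrix $\Sigma_\perp$ measures within-class variation, and vanishes exactly when $h^{(L)}$ is constant on each class. The *collapse event* is

$$
\mathcal E=\{\theta:\operatorname{range}\Sigma=V\}.
$$

On $\mathcal E$, each class has a single feature vector, and these $Q$ vectors are affinely independent.

We call a training set *collapsible* if $P(\mathcal E)>0$ for some number of channels $C_*$. The same then holds for every $C\ge C_*$, since with positive probability the extra channels are zero on all training images. Throughout, constants may depend on the training set, $L$, $\rho$, $\sigma_w$ and $\sigma_b$, but not on $C$ or $s$, unless stated otherwise.

### 2.2 Argument for collapse

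**Theorem 1.** *For a collapsible training set and every $C\ge C_*$, the noiseless posterior exists, and its marginal over $\theta$ is*

$$
\Pi_{C,0}(d\theta)\;\propto\;1_{\mathcal E}(\theta)\,\det(\Sigma_V)^{-J/2}\exp\!\big(-\tfrac12\operatorname{tr}Y^\top\Sigma^{+}Y\big)\,P(d\theta),
$$

*where $\Sigma^+$ is the pseudo-inverse. In particular, $\Sigma$ has rank $Q$ with posterior probability one.*

*Proof.* We first show that there is a constant $B$ with

$$
\mathcal L_s(\theta)\le B\,\det(\Sigma_\perp+s^2I)^{-J/2}\le B\,s^{-J(N-Q)} .\tag{1}
$$

Let $R$ be the compression of $M^{-1}$ to $V$. The Schur complement formula gives $\det M=\det(\Sigma_\perp+s^2I)/\det R$.

Since $M\succeq\sigma_b^2\mathbf 1\mathbf 1^\top$, we have $\mathbf 1^\top M^{-1}\mathbf 1\le\sigma_b^{-2}$. Also, $\mathbf 1\mathbf 1^\top+YY^\top$ dominates $c$ times the projection onto $V$, for some $c>0$. Hence

$$
\operatorname{tr}Y^\top M^{-1}Y\ge c\operatorname{tr}R-\sigma_b^{-2}.
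$$

The function $\det(R)^{J/2}e^{-c\operatorname{tr}R/2}$ is bounded on positive definite matrices, which proves Eq. (1).

The range of $\Sigma$ always contains $\mathbf 1$. So $\mathcal E$ is exactly the event that this range has dimension $Q$ and contains the columns of $Y$. The theorem follows from Eq. (1) and dominated convergence, as detailed in Lemma 7 (Appendix 7.1), with $r=Q$. ∎

We now show that the hypothesis is mild. Call a location *central* if its convolutional patch lies inside $\Omega$ and every pixel is within distance $(L-2)\rho$ of it.

**Proposition 2.** *Suppose that $L\ge3$ and there are at least $Q$ central locations. Then every training set of distinct images is collapsible, whatever its labels.*

The ConvNet GP of Garriga-Alonso et al. (2019, Table 2) has $L=7$ and $\rho=3$. A $28\times28$ grid then has 16 central locations, which is enough for the ten classes of MNIST.

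*Proof.* We construct one network and check that all nearby networks lie in $\mathcal E$. Assign distinct central locations $\mu_1,\dots,\mu_Q$ to the classes, and let $k(n)$ be the class of $X_n$.

**Reading the image.** For each pixel value $t$ in the training set, and small $\delta>0$, the function

$$
\psi_t(x)=\big[\phi(x-t+\delta)-2\phi(x-t)+\phi(x-t-\delta)\big]/\delta\tag{2}
$$

is one at $t$ and zero at the other training values. Let the first layer compute these ReLUs for every colour and every $t$. Let layers $2,\dots,L-2$ make shifted copies of all channels. Shifts can follow coordinatewise monotone paths, so nothing is lost to the padding.

An activation of layer $L-1$ at location $\mu$ of image $n$ can then be any affine function of the *view* $v(n,\mu)$. This is the binary vector that records, for each offset $|d|\le(L-2)\rho$, colour and value $t$, whether pixel $\mu+d$ exists and has value $t$ in that colour.

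If $\mu$ is central, its view contains the whole image. So $v(m,\nu)=v(n,\mu)$ implies $\Omega-\mu\subseteq\Omega-\nu$, hence $\nu=\mu$, and then $m=n$.

**Erasing the image.** Give layer $L-1$ one channel for each image $n$. Its activation is one minus twice the Hamming distance from the current view to $v(n,\mu_{k(n)})$. This is affine in the view. It equals $1$ at the pair $(n,\mu_{k(n)})$ and is at most $-1$ at every other pair of training image and location.

Give layer $L$ one channel, with bias $1$ and all weights on these $N$ channels equal to $-2$. All spare channels have zero weights and bias $-1$.

No activation in the last two layers is zero on the training set, so their signs are unchanged on a neighbourhood of this network. Throughout that neighbourhood, for an image of class $k$, the only non-zero channel of the last layer is

$$
h^{(L)}_{1\nu}=b_1^{(L)}\,1\{|\nu-\mu_k|>\rho\}.
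$$

Indeed, near $\mu_k$ the unit is off, and elsewhere its input patch is exactly zero. So the features depend only on the class.

**Affine independence.** An affine relation between the class features gives $\sum_kc_k1\{|\nu-\mu_k|\le\rho\}=0$ for all $\nu\in\Omega$. If $c\ne0$, take the lexicographically largest $\mu_k$ with $c_k\ne0$. Setting $\nu=\mu_k+(\rho,\rho)$ gives $c_k=0$, a contradiction. ∎

### 2.3 Gradients of the output

Collapse is visible in the function that the network computes.

**Corollary 3.** *Let the training set be collapsible. Let $X$ and $X'$ be training images of the same class, and let $\partial$ be the derivative with respect to a pixel value in which they differ. For every $C\ge C_*$, we have $\partial f(X)=0$ almost surely under $\Pi_{C,0}$. Under the noiseless GP posterior, $\partial f(X)$ has positive variance.*

*Proof.* Almost surely under $P$, no activation is zero on a training image, and different input patches give different activations. These properties also hold under $\Pi_{C,0}$, by absolute continuity.

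We claim that $\partial h^{(\ell)}_{i\mu}(X)\ne0$ implies $h^{(\ell)}_{i\mu}(X)\ne h^{(\ell)}_{i\mu}(X')$. This is true for $\ell=0$. For $\ell\ge1$, a non-zero derivative means that the unit is on at $X$ and that some entry of its patch has non-zero derivative. By induction the two patches differ, so the activations differ. As the one at $X$ is positive, the activities differ.

On $\mathcal E$ we have $h^{(L)}(X)=h^{(L)}(X')$, so $\partial h^{(L)}(X)=0$. The statement about the GP is proved in Appendix 7.4. ∎

## 3 The noise threshold

### 3.1 Bits per channel

We now fix the training set and let $C\to\infty$ and $s=s(C)\to0$ together. The targets satisfy $J(N-Q)$ independent equalities, each observed to about $\log_2(1/s)$ bits. The number of these bits per channel is

$$
\beta=\frac{J(N-Q)\log_2(1/s)}{C}.
$$

Let $p>0$ be the prior probability that a given first-layer channel has negative activations at all locations of all training images. Define

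$$
\beta_1=L-1+\log_2(1/p).
$$

If the pixels are non-negative, it is enough that the channel's bias and weights are all negative. In that case $\beta_1\le L+C_0(2\rho+1)^2$, whatever the training set.

**Theorem 4.** *Suppose that $K_{xx}$ is invertible.*

*(i) There is a constant $\beta_0>0$ such that, if $\limsup\beta<\beta_0$, the total variation distance between the prior and posterior of $\theta$ tends to zero. The predictive distribution at any finite set of images then converges to the noiseless GP posterior. If the training images are linearly independent, we can take $\beta_0=1$.*

*(ii) If the training set is collapsible and $\beta_*=\liminf\beta>\beta_1$, this distance tends to one. More precisely, for every $\eta>0$, with posterior probability tending to one, at most a fraction $\beta_1/\beta_*$ of the eigenvalues of $\Sigma_\perp$ exceed $\eta$.*

*(iii) If the training set is collapsible and $s\le2^{-(L+1)(\beta_1+1)C}$, then $\Sigma_\perp=0$ exactly, with posterior probability tending to one.*

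For the ConvNet GP on 50,000 distinct MNIST images with non-negative pixels, $\beta_1\le56$ and $J(N-Q)=499{,}900$. So part (ii) applies along $s=2^{-C/8900}$. The constant $1$ in part (i) cannot be increased: Sec. 4 gives linearly independent, collapsible training sets with $\beta_1$ arbitrarily close to $1$.

### 3.2 The cost of collapse

The main step is to show that, at exponential order, collapse costs no more than switching off almost every channel. For a collapsible training set and any $\varepsilon>0$, we prove that

$$
Z_{C,s}\ge s^{-J(N-Q)}\,2^{-(\beta_1+\varepsilon)C}\tag{3}
$$

for all large $C$, uniformly in $s\in(0,1]$.

**Embedding a small network.** Choose a compact set $\mathcal U$ of positive Lebesgue measure inside the collapse event for $C_*$ channels. Call the first $C_*$ channels of each layer the *core*. For a small constant $\gamma>0$, require the core parameters to be a member of $\mathcal U$ rescaled as follows:

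- first-layer weights are multiplied by $\gamma\sqrt C$;
- later core-to-core weights are multiplied by $\gamma$;
- biases in layer $\ell$ are multiplied by $\gamma^\ell\sqrt C$.

In units of their prior standard deviations, these parameters range over a set of fixed dimension, with volume at least $c(\gamma)>0$ and radius $O(\gamma\sqrt C)$. The requirement therefore has probability at least $c(\gamma)e^{-O(\gamma^2)C}$.

**Switching off the other channels.** Next, require every other channel to be zero on the training set, one layer at a time. By homogeneity, the core activities in layer $\ell$ are then $\gamma^\ell\sqrt C$ times those of the small network.

Each channel of the first layer is off with probability $p$. In a later layer, conditionally on the earlier ones, a channel's activations equal its bias plus a fixed number of centred Gaussians. These are independent of the bias and have standard deviation $O(\gamma)$. So the channel is off with probability at least $\frac12-O(\gamma)$, independently of the others. The whole event has probability at least

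$$
c(\gamma)\,e^{-O(\gamma^2)C}\,p^{\,C}\big(\tfrac12-O(\gamma)\big)^{(L-1)C}.
$$

On this event, $\Sigma=\sigma_b^2\mathbf 1\mathbf 1^\top+\gamma^{2L}\sigma_w^2G$, where $G$ is the Gram matrix of the small network's last activities. This matrix has range $V$. By compactness, its non-zero eigenvalues lie in a compact subset of $(0,\infty)$ that does not depend on $C$. Thus $\mathcal L_s\ge c'(\gamma)s^{-J(N-Q)}$, and taking $\gamma$ small proves Eq. (3).

### 3.3 Proof of the threshold

**Few bits per channel.** Lemma 8 (Appendix 7.2) provides $\beta_0$ with the following property. For every $\beta'<\beta_0$, there is $\eta>0$ such that $P(\lambda_{\min}(\Sigma)<\eta)\le2^{-\beta'C}$ for large $C$.

Choose $\beta'>\limsup\beta$. By Eq. (1), this event contributes at most $B2^{(\beta-\beta')C}\to0$ to the evidence. On its complement, $\mathcal L_s$ is bounded by a constant.

Since $\Sigma\to K_{xx}$ in prior probability, $\mathcal L_s$ converges in $L^1(P)$ to a positive constant. This gives the total variation claim.

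Consequently the kernel on the training and test images converges to the ConvNet kernel in posterior probability. Given $\theta$, the predictive distribution is Gaussian. Its mean and covariance are continuous in the kernel and in $s$ at the limit point, because $K_{xx}$ is invertible. This proves (i).

**Many bits per channel.** By Eqs. (1) and (3), the posterior probability that at least $j$ eigenvalues of $\Sigma_\perp$ exceed $\eta$ is at most

$$
B\,\eta^{-Jj/2}\,s^{Jj}\,2^{(\beta_1+\varepsilon)C}
=B\,\eta^{-Jj/2}\,2^{-\left(\frac{j}{N-Q}\beta-\beta_1-\varepsilon\right)C}.
$$

If $j/(N-Q)>\beta_1/\beta_*$, this tends to zero for small $\varepsilon$. Under the prior, all $N-Q$ eigenvalues exceed $\lambda_{\min}(K_{xx})/2$ with probability tending to one. This proves (ii).

**Exact collapse.** Eq. (1) gives

$$
s^{J(N-Q)}\mathcal L_s\le B\min\big(1,s\|\Sigma_\perp\|^{-1/2}\big).
$$

Applying Lemma 9 (Appendix 7.3) with $t=s^{1/(L+1)}$, and then Eq. (3) with $\varepsilon=1/2$, we obtain

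$$
\Pi_{C,s}(\Sigma_\perp\ne0)=O\big(C^{3/2}\,s^{1/(L+1)}\,2^{(\beta_1+1/2)C}\big).
$$

This proves (iii). ∎

## 4 Examples

Both examples use greyscale images of fixed height and labels $\pm1$. The images are zero except at a row of *sites*, which are more than $2L\rho$ away from each other and from the left and right edges. Each location in the last hidden layer sees at most one site. Hence $f$ is a sum of functions of individual sites, both for the CNN and for the GP.

### 4.1 Three training images

Take sites $0,\dots,m$, with $m$ divisible by four. For $t\in\{\pm1\}$ and $z\in\{\pm1\}^m$, let $X(t,z)$ have value $1+t$ at site $0$ and $(1+z_j)/2$ at site $j$. Its label is $t$.

Choose $w,w'\in\{\pm1\}^m$ orthogonal to each other and to $\mathbf 1$. The training images are

$$
X(-1,w),\qquad X(-1,-w),\qquad X(1,w').
$$

They are linearly independent, so $K_{xx}$ is invertible by Lemma 8.

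**Theorem 5.** *Fix any $L\ge1$ and $\rho\ge0$. For every $C\ge1$, almost surely under $\Pi_{C,0}$, we have $f(X(t,z))=t$ for all $2^{m+1}$ images. The noiseless GP posterior mean is negative on all but a fraction $e^{-\Omega(m)}$ of them, so its error rate tends to $1/2$ as $m\to\infty$.*

*Proof.* Consider a one-channel network whose filters have centre weight $1$ and other weights $0$. Give the first layer bias $-3/2$ and the later layers bias $1$. The first layer vanishes on both negative training images, while the positive image has different last-layer features from them. Both facts survive small perturbations, so the training set is collapsible with $C_*=1$.

By Theorem 1, the two negative images almost surely have equal features. They differ at every site $j\ge1$, and each location sees at most one site. So $h^{(L)}(X(t,z))$ does not depend on $z$, and interpolation gives $f(X(t,z))=t$.

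For the GP, write

$$
f(X(t,z))=\alpha+\tfrac{1+t}{2}\,\xi_0+\xi\cdot z .
$$

The GP is its output bias plus independent contributions from the locations. Therefore $\xi_0,\xi_1,\dots,\xi_m$ are independent. Their variances, and their covariances with $\alpha$, do not depend on $m$ and are the same for all $j\ge1$. The variances for $j\ge1$ are positive because $K_{xx}$ is invertible.

Each location contributes at least $\sigma_w^2\sigma_b^2/(2\pi)$ to $\operatorname{Var}\alpha$, since the mean of a ReLU of a centred Gaussian with variance at least $\sigma_b^2$ is at least $\sigma_b/\sqrt{2\pi}$.

The observations are equivalent to

$$
\alpha=-1,\qquad \xi\cdot w=0,\qquad \zeta:=\xi_0+\xi\cdot w'=2 .
$$

The variable $\xi\cdot w$ is independent of $(\alpha,\zeta)$. The covariance matrix of $(\alpha,\zeta)$ has diagonal entries $\Omega(m)$ and off-diagonal entries $O(1)$, so its inverse is $O(1/m)$. Gaussian conditioning gives the posterior mean

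$$
-1+O\!\left(\frac{1+|z\cdot\mathbf 1|+|z\cdot w'|}{m}\right),
$$

with constants independent of $m$. Hoeffding's inequality completes the proof. ∎

This example also shows that Theorem 4(i) is sharp. Take $L=1$ and multiply the images by a small positive number. They remain linearly independent and collapsible. As the multiplier tends to zero, $p\to1/2$ and $\beta_1\to1$.

### 4.2 Computational hardness

One might hope to recover exact inference by replacing the ConvNet kernel with one that depends on the labels. The next result rules out any efficient formula, unless P = NP.

**Theorem 6.** *Fix any $L\ge2$ and $\rho\ge0$. There is a family of binary-labelled training sets, each with a test image $X_*$, such that for every $C\ge N$ the noiseless posterior exists and $f(X_*)\in\{\pm1\}$ almost surely. The set of values with positive probability does not depend on $C$. Finding one of these values is NP-hard under Turing reductions.*

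*In particular, it is NP-hard to approximate the posterior mean with error less than $1$. This holds for any $C\ge N$, and for any limit point of the mean as $C\to\infty$.*

*Proof.* We reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson, 1979). Let $S_1,\dots,S_m$ be distinct triples in a set $W$ of size $3q$, and suppose that some $q$ of them partition $W$. Write $\chi_j\in\{0,1\}^W$ for the indicator of $S_j$.

We use the following fact. *A family of triples that covers $W$ has indicators spanning at least $q$ dimensions, with equality only for an exact cover.* Indeed, a basis chosen from the family must also cover $W$. If the basis has $q$ members, they are disjoint, and their span contains the indicator of no other triple.

**The training set.** Take sites $1,\dots,m$. For $I\subseteq\{1,\dots,m\}$, let $X_I$ have value $j$ at each site $j\in I$ and be zero elsewhere. Label $X_\emptyset$ with $-1$. For each $u\in W$, label $X_{\{j:u\in S_j\}}$ with $+1$. Thus $N=3q+1$. The test image is $X_*=X_{\{1\}}$.

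Since the sites are separated,

$$
f(X_I)=f(X_\emptyset)+\sum_{j\in I}\xi_j .
$$

Given $\theta$, the $\xi_j$ are independent centred Gaussians with variances

$$
\tau_j=\frac{\sigma_w^2}{C}\big\|h^{(L)}(X_{\{j\}})-h^{(L)}(X_\emptyset)\big\|^2 .
$$

The range of $\Sigma$ is spanned by $\mathbf 1$ and the vectors $(0,\chi_j)$ with $\tau_j>0$. By the fact above, it has dimension $q+1$ and contains $Y$ exactly when $\{S_j:\tau_j>0\}$ is an exact cover.

**Every exact cover is possible.** Fix an exact cover with index set $I$. Using Eq. (2), $3q$ first-layer channels compute $\psi_j$ for all $j\in I$.

Let one second-layer channel have activation $2\sum_{j\in I}\psi_j(X_\mu)-1$ at location $\mu$. Let the later layers copy this channel with bias $1$. Spare channels have zero weights and bias $-1$.

For all nearby parameters, the second layer vanishes on $X_\emptyset$ and on $X_{\{j\}}$ for $j\notin I$, while $\tau_j>0$ for $j\in I$. So $\{j:\tau_j>0\}=I$ with positive prior probability.

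**No network has a higher-order likelihood.** We show that $\mathcal L_s=O(s^{-2q})$, uniformly in $\theta$. Subtract the noisy observation at $X_\emptyset$ from the other $3q$ observations. The differences have covariance

$$
\Gamma=\sum_j\tau_j\chi_j\chi_j^\top+s^2(I+\mathbf 1\mathbf 1^\top),
$$

where $I$ is now the identity matrix, and their observed value is $2\cdot\mathbf 1$.

The output bias is independent of these differences. So the conditional density of the remaining observation is at most $(2\pi\sigma_b^2)^{-1/2}$, and

$$
\mathcal L_s=O\big(\det(\Gamma)^{-1/2}\exp(-2\,\mathbf 1^\top\Gamma^{-1}\mathbf 1)\big).
$$

Put $t=\min_u\Gamma_{uu}$. By Cauchy–Schwarz, $\mathbf 1^\top\Gamma^{-1}\mathbf 1\ge1/t$.

The $q$th largest eigenvalue of $\Gamma$ is at least $ct$, for a constant $c>0$. If $t\le4s^2$, this follows from $\Gamma\succeq s^2I$. Otherwise, the triples with $\tau_j\ge t/(2m)$ cover $W$. They then span at least $q$ dimensions, and there are only finitely many families of triples.

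The other $2q$ eigenvalues are at least $s^2$. Hence $\mathcal L_s=O(t^{-q/2}e^{-2/t}s^{-2q})=O(s^{-2q})$.

**Reading off a cover.** Lemma 7, with $r=q+1$, shows that $\Pi_{C,0}$ exists. Under it, $\{S_j:\tau_j>0\}$ is almost surely an exact cover, and every exact cover has positive probability.

Interpolation forces $\xi_j=2$ on the cover, and $\xi_j=0$ off it. So $f(X_*)=1$ if the cover contains $S_1$, and $f(X_*)=-1$ otherwise.

Suppose an algorithm returns a value of positive probability. If it returns $1$, select $S_1$ and delete its elements and all triples meeting it. If it returns $-1$, delete $S_1$. Either step preserves the existence of an exact cover, so at most $m$ calls find one. Running this procedure with a time limit on an arbitrary instance, and checking the result, decides exact cover.

Finally, if only one value is possible, it is the posterior mean for every $C\ge N$. So the sign of an estimate with error less than $1$ is always a valid answer, with ties broken arbitrarily. ∎

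## 5 Related work

Hron et al. (2020) proved posterior convergence for a fixed bounded continuous likelihood, and Trevisan (2023) gave rates for fully connected networks. Bassetti et al. (2026) proved that a CNN's kernel has the same large deviation principle under the prior and under a posterior with fixed Gaussian noise. Theorem 4(i) extends posterior convergence to noise that is exponentially small in $C$. The rest of Theorem 4 shows that no further improvement in order is possible.

Aitchison (2020) showed that the posterior kernel of a finite linear network moves towards the kernel of the labels. With a fixed number of outputs, this effect disappears as the width grows. Hanin and Zlokapa (2023) studied deep linear networks through the zero-noise limit that we use. Papagiannouli et al. (2026) obtained feature learning at the large-deviation scale, with a likelihood tempered by the width. Here, the prior scaling and the targets are those of the usual GP limit.

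Papyan et al. (2020) identified vanishing within-class variation as one component of neural collapse. Gawade et al. (2026) analysed its dependence on depth and width in deep linear networks. Theorem 1 gives this component exactly, for ReLU networks of every sufficiently large width.

Lu et al. (2020) studied the probability that a ReLU network is dead at initialisation. The idea of bounding the evidence by embedding a small network and switching off the other channels appears in Nagayasu and Watanabe (2023), for fixed architectures and growing training sets. Sec. 3.2 adds a rescaling that makes the cost per channel independent of the embedded network.

Natarajan (1995) reduced exact cover to finding sparse solutions of linear systems. Theorem 6 uses the same reduction. Its new step is to show that the standard Gaussian prior selects the sparsest solution in the noiseless limit.

## 6 Conclusions and future work

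For ReLU ConvNets trained on class labels, the infinite-channel and zero-noise limits do not commute. Taking the channels to infinity first gives the ConvNet GP. Taking the noise to zero first gives collapsed features, and predictions that are NP-hard in the worst case. The transition occurs when the number of bits in the tied targets is proportional to the number of channels. The convergence of the prior, and the accuracy of the GP as a classifier, are unaffected.

Our proofs require ReLUs and $\sigma_b>0$, and do not cover skip connections. The width $C_*$ in Proposition 2 can be large. For a general collapsible training set, we distinguish the two limits by their kernels and input gradients; we compare predicted values only in Sec. 4. It remains open to identify the infinite-channel limit of the collapsed posterior, and to find the exact threshold between $\beta_0$ and $\beta_1$ for a given training set.

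## 7 Appendix

### 7.1 Technical notes on limits

**Lemma 7.** *Fix $C$ and an integer $r$. Let $\mathcal E_r$ be the event that $\operatorname{range}\Sigma$ has dimension $r$ and contains the columns of $Y$. Suppose that $P(\mathcal E_r)>0$ and that $s^{J(N-r)}\mathcal L_s(\theta)$ is bounded uniformly in $\theta$ and $s\in(0,1]$.*

*Then $\Pi_{C,s}$ converges weakly as $s\to0$. Its marginal over $\theta$ converges in total variation to the law with density proportional to*

$$
1_{\mathcal E_r}\,\operatorname{pdet}(\Sigma)^{-J/2}\exp\!\big(-\tfrac12\operatorname{tr}Y^\top\Sigma^+Y\big)
$$

*with respect to $P$, where $\operatorname{pdet}$ is the product of the non-zero eigenvalues. Under the limit, $f$ interpolates the targets almost surely.*

*Proof.* Fix $\theta$ and diagonalise $\Sigma$. If some column of $Y$ is outside its range, then $\mathcal L_s\le s^{-NJ}e^{-c/s^2}$ for some $c=c(\theta)>0$.

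Otherwise, $s^{J(N-\operatorname{rank}\Sigma)}\mathcal L_s$ has a finite positive limit. The uniform bound then forces $\operatorname{rank}\Sigma\ge r$.

So $s^{J(N-r)}\mathcal L_s$ converges pointwise to a positive multiple of the displayed function. Dominated convergence gives convergence in $L^1(P)$, and hence convergence of the marginal in total variation.

Given $\theta\in\mathcal E_r$, the posterior of the output layer is Gaussian. It converges to its prior conditioned on the consistent linear equations that express interpolation. This proves the remaining claims. ∎

Collapse is not an artefact of conditioning on a null event. Up to a null set, $f$ is constant on every class exactly when $\Sigma_\perp=0$. For a collapsible training set, this event has *positive* prior probability.

### 7.2 Small eigenvalues under the prior

**Lemma 8.** *If $K_{xx}$ is invertible, there is $\beta_0>0$ such that for every $\beta'<\beta_0$, some $\eta>0$ satisfies*

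$$
P(\lambda_{\min}(\Sigma)<\eta)\le2^{-\beta'C}
$$

*for all large $C$. If the training images are linearly independent, then $K_{xx}$ is invertible and we can take $\beta_0=1$.*

*Proof.* Let $G^{(\ell)}$ be the Gram matrix of the activities of layer $\ell$, divided by its number of channels. It is indexed by pairs of an image and a location.

Given $G^{(\ell-1)}$, the matrix $G^{(\ell)}$ is an average of $C$ iid matrices. Their mean is continuous in $G^{(\ell-1)}$, and their entries have locally bounded sub-exponential norms. Bernstein's inequality and induction give, for each $\delta>0$ and large $C$,

$$
P(\|\Sigma-K_{xx}\|>\delta)\le e^{-c(\delta)C}.
$$

Taking $\delta=\lambda_{\min}(K_{xx})/2$ proves the first claim.

Now suppose that the images are linearly independent. Fix $\beta'<\beta''<1$ and a unit vector $w\in\mathbb R^N$. For a location $\mu$, let $d_\ell$ be the average over channels $i$ of

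$$
\Big(\sum_nw_nh^{(\ell)}_{i\mu}(X_n)\Big)^2 .
$$

We can choose $\mu$ so that $d_0\ge\eta_0$, where $\eta_0>0$ does not depend on $w$.

Condition on layer $\ell-1$, and suppose that $d_{\ell-1}\ge\eta_{\ell-1}$. The vectors $(a_n)_n=(a^{(\ell)}_{i\mu}(X_n))_n$ are iid centred Gaussians over $i$, and $\sum_nw_na_n$ has variance at least $\sigma_w^2\eta_{\ell-1}$. Since $a=\phi(a)-\phi(-a)$, symmetry gives

$$
P\Big(\Big|\sum_nw_n\phi(a_n)\Big|\ge t\Big)\ge\tfrac12P\Big(\Big|\sum_nw_na_n\Big|\ge2t\Big)\ge\tfrac12-\varepsilon
$$

for small enough $t=t(\varepsilon,\eta_{\ell-1})$.

The probability that fewer than $\varepsilon C$ channels satisfy this inequality is at most $2^{H(\varepsilon)C}(\frac12+\varepsilon)^{(1-\varepsilon)C}$, where $H$ is the binary entropy. For small $\varepsilon$, this is at most $2^{-\beta''C}$. Outside that event, $d_\ell\ge\eta_\ell:=\varepsilon t^2$.

Hence $w^\top\Sigma w\ge\sigma_w^2\eta_L$, except with probability $L2^{-\beta''C}$.

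Next, apply the bound $P(\chi_C^2>8C)\le2^{-C}$ to the activations at each layer, image and location. It shows that $\|\Sigma\|$ is bounded by a constant, except with probability $O(2^{-C})$.

A union bound over a sufficiently fine net of unit vectors, whose size does not depend on $C$, now gives the result with $\eta=\sigma_w^2\eta_L/2$. Since $\Sigma\to K_{xx}$ in probability, $K_{xx}$ is invertible. ∎

### 7.3 Small differences between activities

**Lemma 9.** *There is a constant $c>0$ such that, for all $t\in(0,1]$,*

$$
P\big(0<\|\Sigma_\perp\|^{1/2}<c\,t^L/\sqrt C\big)=O(C^{3/2}t).
$$

*Proof.* Let $\delta_\ell$ be the minimum of $1$ and all non-zero differences $|h^{(\ell')}_{i\mu}(X_n)-h^{(\ell')}_{i\mu}(X_m)|$ with $\ell'\le\ell$. Then $\delta_0$ is a positive constant.

A non-zero difference in layer $\ell$ requires different input patches. If the two activations are $a$ and $a'$, the difference is at least $\min(|a|,|a'|,|a-a'|)$.

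Conditionally on the earlier layers, these three variables are centred Gaussians with standard deviations at least a constant times $\delta_{\ell-1}/\sqrt C$. There are $O(C)$ such triples, so

$$
P(\delta_\ell<t\delta_{\ell-1})=O(C^{3/2}t).
$$

Thus $\delta_L\ge t^L\delta_0$, except with probability $O(C^{3/2}t)$. If $\Sigma_\perp\ne0$, two images of one class have different features, and so $\|\Sigma_\perp\|\ge\sigma_w^2\delta_L^2/(2C)$. ∎

### 7.4 The GP gradient has positive variance

Let $g^{(\ell)}_\mu$ be the limiting Gaussian activation of one channel. It has variance at least $\sigma_b^2$, so it is almost surely non-zero at $X$. If it is mean-square differentiable there, then so is $\phi(g^{(\ell)}_\mu)$, with derivative $1\{g^{(\ell)}_\mu>0\}\,\partial g^{(\ell)}_\mu$. By induction through the kernel recursion, all activations and the output are mean-square differentiable.

Let $\mu$ be the location of the chosen pixel. Then $\operatorname{Var}\partial g^{(1)}_\mu(X)>0$, and symmetry gives

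$$
\operatorname{Var}\partial g^{(\ell+1)}_\mu(X)\ge\tfrac12\sigma_w^2\operatorname{Var}\partial g^{(\ell)}_\mu(X).
$$

So $g=g^{(L)}_\mu$ satisfies $\operatorname{Var}\partial g(X)>0$.

Suppose that the posterior variance of an output's derivative were zero. Then, under the prior, that derivative would be a linear combination of the output's values at the training images. The kernel is a sum of positive semidefinite terms, one for each location and one for the bias. The same relation would therefore hold at $\mu$:

$$
1\{g(X)>0\}\,\partial g(X)=\sum_nw_n\,\phi(g(X_n))\qquad\text{almost surely.}
$$

The support of the Gaussian vector $(g(X_1),\dots,g(X_N),\partial g(X))$ is a linear space. It contains $(1,\dots,1,0)$, because of the independent bias, and it contains a vector whose last coordinate is non-zero. So it contains a point with $g(X)=0$ and $\partial g(X)\ne0$.

Near that point, the left-hand side jumps across the hyperplane $g(X)=0$, while the right-hand side is continuous. They cannot agree almost everywhere, which completes the proof of Corollary 3. ∎
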